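# A Short Convergence Proof for Decentralized Fictitious Play with Voluntary Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*— In decentralized fictitious play with voluntary communication (DFP-V), agents exchange empirical frequencies over unreliable links while learning an unknown state. A theorem of Aydın and Eksin states that play almost surely settles at a pure Nash equilibrium (NE) in weakly acyclic games whose pure equilibria are strict. It assumes that beliefs have a common limit, expected utilities are continuous in the belief, and communication thresholds are small. We give a short, self-contained proof. The set of action profiles played infinitely often is closed under a choice of best responses, so it contains an equilibrium, and play eventually stays there. Only one of the two thresholds needs to be small, and we bound it explicitly. Where best responses are tied, we take weak acyclicity to hold however the ties are broken, as it does in potential games. A 3×3 example shows that the theorem is false if one favorable tie-breaking is all that is required.**

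## I. Introduction

Radios that share a spectrum and robots that divide a set of tasks must coordinate through messages that are costly and sometimes lost. A game describes the objectives of such agents, and a pure Nash equilibrium (NE) describes an assignment that none of them wants to change. A learning algorithm for this setting should reach an NE even though agents act on outdated information.

Fictitious play [1] lets each agent best respond to the empirical frequencies of the others' actions. Versions with inertia and fading memory are studied in [2], [3], and networked versions in [4]. The DFP-V algorithm of Aydın and Eksin [5] adds random link failures and lets an agent withhold a message that carries little news. Their convergence theorem [5, Theorem 1] rests on six lemmas, three of which rely on proofs in other papers. The shortest argument we know is in their later paper [6], which treats known utilities. It proves a best-response lemma and an absorption lemma, bounds the probability of following an entire best-response path to an NE, and separately verifies a prediction condition for the protocol.

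In this paper, we prove the theorem of [5] by examining the set $R$ of profiles that are played infinitely often (Section III). We use one deterministic fact: after a pause in play, revising agents choose true best responses for as long as the profile is unchanged. We also use one probabilistic fact: each profile in $R$ is infinitely often followed by a pause and a revision by any prescribed agent. Hence $R$ is closed under a choice of best responses, and weak acyclicity places an NE in $R$. Since this NE is strict, the same deterministic fact keeps play there.

The proof never steers the process along a path, so it needs no path lengths, no path probabilities, and no control of estimates from one improvement to the next. The random time at which beliefs become accurate also stays out of every probability estimate. The hypotheses are those of [5], with a smallness condition on only one threshold. Ties between best responses away from equilibrium are not discussed in [5]. We require weak acyclicity for every way of breaking them, and show in Section IV that the statement fails under the more permissive reading.

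The ingredients have precedents. Using inertia to freeze play until estimates are accurate is the device of [2]–[6]. Passing to the states visited infinitely often is standard for finite Markov chains and for end components of Markov decision processes [7]. Lemma 2 is a form of Lévy's conditional Borel–Cantelli lemma [8, Theorem 12.15], which we prove directly. Our contribution is to combine these ideas so that the path construction becomes unnecessary.

## II. Learning over Random Networks with an Unknown State

Agents $\mathcal N=\{1,\dots,N\}$ choose actions from the set $\mathcal A=\{\mathbf e_1,\dots,\mathbf e_K\}$ of unit vectors in $\mathbb R^K$. Agent $i$ has utility $u_i(a,\theta)$, where $a=(a_i,a_{-i})\in\mathcal A^N$ is the action profile and $\theta\in\Theta$ is the unknown state. For a belief $\mu$ on $\Theta$, write $u_i(a,\mu)=\int u_i(a,\theta)\,d\mu(\theta)$. For distributions $x_j\in\Delta(\mathcal A)$, $j\ne i$, let $u_i(a_i,x_{-i},\mu)$ be the average of $u_i(a_i,a_{-i},\mu)$ when $a_{-i}$ is drawn from the product of the $x_j$.

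The agents' beliefs will have a common limit $\bar\mu$. Let $\Gamma$ be the game with utilities $\bar u_i(a):=u_i(a,\bar\mu)$, and let

$$\mathrm{BR}_i(a_{-i}):=\operatorname*{argmax}_{b\in\mathcal A}\ \bar u_i(b,a_{-i}).$$

**Definition 1 (Pure Nash Equilibrium)** *A profile $a^*$ is a pure NE of $\Gamma$ if $a_i^*\in \mathrm{BR}_i(a^*_{-i})$ for all $i$. It is strict if $\mathrm{BR}_i(a^*_{-i})=\{a_i^*\}$ for all $i$.*

### A. Inertia and Random Communication

In each round, every agent *revises* its action with probability $1-\epsilon$, where $\epsilon\in(0,1)$, independently of the past and of the other agents. Agents then attempt transmissions. Given the past and the current revisions and actions, these attempts succeed independently. Their success probabilities may vary with the link and the round, but are at least $\epsilon_{com}>0$.

### B. The DFP-V Algorithm

At the end of round $t$, agent $i$ holds its own empirical frequency $f_i(t)\in\Delta(\mathcal A)$, an estimate $f^i_j(t)\in\Delta(\mathcal A)$ of the frequency of each $j\neq i$, and a belief $\mu_i(t)$. Initial values and initial actions are arbitrary. The parameters are a fading constant $\rho\in(0,1)$ and thresholds $\eta_1,\eta_2>0$. Norms are Euclidean.

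**Algorithm 1** DFP-V [5], round $t\geq1$

1. An agent $i$ that does not revise keeps $a_i(t)=a_i(t-1)$. An agent that revises picks, with any tie-breaking rule,
$$a_i(t)\in\operatorname*{argmax}_{b\in\mathcal A}\ u_i\big(b,f^i_{-i}(t-1),\mu_i(t-1)\big).\tag{1}$$
2. Each agent $j$ sets
$$f_j(t)=(1-\rho)f_j(t-1)+\rho\,a_j(t).\tag{2}$$
3. Agent $j$ attempts to send $f_j(t)$ to agent $i\ne j$ unless
$$\|f_j(t)-a_j(t)\|<\eta_1\quad\text{and}\quad\|f_j(t)-f^i_j(t-1)\|<\eta_2.\tag{3}$$
4. If the message arrives, agent $i$ sets $f^i_j(t)=f_j(t)$ and acknowledges it. Otherwise $f^i_j(t)=f^i_j(t-1)$.
5. Each agent $i$ forms its new belief $\mu_i(t)$.

The silence rule (3) is condition (8) of [5]; see also Remark 2.

## III. Convergence Analysis

A *best-response selection* $\beta$ specifies one action $\beta_i(a_{-i})\in\mathrm{BR}_i(a_{-i})$ for each $i$ and $a_{-i}$. A *$\beta$-path* is a finite sequence of profiles in which each step has the form $a\to(\beta_i(a_{-i}),a_{-i})$ for some agent $i$.

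**Definition 2 (Weakly Acyclic Games)** *The game $\Gamma$ is weakly acyclic if, for every best-response selection $\beta$, each profile is the start of a $\beta$-path that ends at a pure NE.*

When best responses are unique, this is exactly the definition in [5]. Section IV treats games with ties. The assumptions below follow the numbering of [5].

**Assumption 1** *Almost surely, $\mu_i(t)$ converges weakly to $\bar\mu$ for every $i$.*

**Assumption 2** *Acknowledgements are never lost, so each sender can evaluate (3).*

**Assumption 3** *All variables of rounds up to $t$ are measurable with respect to the history $\mathcal F_t$ at the end of round $t$.*

**Assumption 4** *Every pure NE of $\Gamma$ is strict.*

**Assumption 5** *Each $u_i(a,\mu)$ is continuous in $\mu$ under weak convergence.*

Assumption 5 is the property that [5] draws from its equicontinuity hypothesis. It holds, for example, when each $u_i(a,\cdot)$ is bounded and continuous on $\Theta$.

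Since $\Gamma$ is finite, we can fix $\gamma>0$ such that, against any $a_{-i}$, every action outside $\mathrm{BR}_i(a_{-i})$ earns at least $\gamma$ less than a best response. Fix also $D>0$ with $|\bar u_i(a)-\bar u_i(a')|\le D$ for all $i,a,a'$. Our only condition on the thresholds is

$$\eta_2<\delta:=\frac{\gamma}{2ND}.\tag{4}$$

Assumptions 1–5 and (4) are in force throughout this section. Choose an integer $T\ge1$ with $(1-\rho)^T+\eta_2\le\delta$. By Assumptions 1 and 5, there is an almost surely finite random time $\bar t$ such that

$$|u_i(a,\mu_i(s))-\bar u_i(a)|<D\delta\quad\text{for all } i,\ a,\text{ and } s\ge\bar t.\tag{5}$$

We say that play *pauses after $t$* if nobody revises in rounds $t+1,\dots,t+T$ and no attempted transmission fails in round $t+T$. Lemma 1 describes the effect of a pause, and Lemma 2 shows that pauses keep occurring.

**Lemma 1 (best responses after a pause)** *Suppose that play pauses after some $t\ge\bar t$, and that $a(t)=\dots=a(s)=a$ with $s\ge t+T$. Then any agent $i$ that revises in round $s+1$ picks an action in $\mathrm{BR}_i(a_{-i})$.*

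**Proof:** Fix $j\neq i$. By (2), each $f_j(r)$ with $t+T\le r\le s$ puts weight at least $1-(1-\rho)^T$ on $a_j$. In round $t+T$, agent $j$ either delivers its frequency to $i$ or is silent by (3). In both cases $f^i_j(t+T)$ is within $\eta_2$ of $f_j(t+T)$. Later the estimate changes only by being overwritten with a newer $f_j(r)$. Therefore $f^i_j(s)$ puts weight at least $1-(1-\rho)^T-\eta_2\ge1-\delta$ on $a_j$.

The product of agent $i$'s estimates thus puts weight at most $(N-1)\delta$ outside $a_{-i}$. With (5), this gives for every $b\in\mathcal A$

$$\big|u_i(b,f^i_{-i}(s),\mu_i(s))-\bar u_i(b,a_{-i})\big|<D\delta+(N-1)\delta D=\gamma/2.\tag{6}$$

By the choice of $\gamma$, every maximizer in (1) lies in $\mathrm{BR}_i(a_{-i})$. ■

Let $R$ be the random set of profiles that are played infinitely often. Let $E_i(t)$ be the event that play pauses after $t$ and agent $i$ alone revises in round $t+T+1$.

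**Lemma 2 (recurrence)** *Almost surely, for every $a\in R$ and every agent $i$, there are infinitely many $t$ such that $a(t)=a$ and $E_i(t)$ occurs.*

**Proof:** We have $E_i(t)\in\mathcal F_{t+T+1}$ and, by Section II-A,

$$\mathbb P(E_i(t)\mid\mathcal F_t)\ge p:=\epsilon^{NT}\,\epsilon_{com}^{N(N-1)}\,(1-\epsilon)\,\epsilon^{N-1}>0.$$

Fix $a\in\mathcal A^N$, an agent $i$, and a time $m$. Let $\tau_1$ be the first visit to $a$ at or after $m$, and $\tau_{n+1}$ the first visit at or after $\tau_n+T+1$. Let $G_n$ be the event that $\tau_n<\infty$ and none of $E_i(\tau_1),\dots,E_i(\tau_n)$ occurs. Since $G_n\cap\{\tau_{n+1}=t\}\in\mathcal F_t$, summing over $t$ gives $\mathbb P(G_{n+1})\le(1-p)\mathbb P(G_n)$. So $\bigcap_nG_n$ is null. Outside this event, if $a\in R$, then some $t\ge m$ has both $a(t)=a$ and $E_i(t)$. The lemma follows because there are countably many triples $(a,i,m)$. ■

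The rest of the argument concerns a single sample path.

**Theorem 1** *Let $\Gamma$ be weakly acyclic in the sense of Definition 2, and let Assumptions 1–5 hold. Let $\eta_2$ satisfy (4), and let $\eta_1$ be arbitrary. Then, almost surely, there is a pure NE $a^*$ of $\Gamma$ such that the profiles generated by DFP-V satisfy $a(t)=a^*$ for all large $t$.*

**Proof:** Fix an outcome for which $\bar t<\infty$ and the conclusion of Lemma 2 holds. The set $R$ is nonempty because $\mathcal A^N$ is finite.

Let $a\in R$ and $i\in\mathcal N$. For infinitely many $t\ge\bar t$, we have $a(t)=a$ and $E_i(t)$ occurs. For each such $t$, Lemma 1 with $s=t+T$ gives $a(t+T+1)=(b,a_{-i})$ with $b\in\mathrm{BR}_i(a_{-i})$. Some $b$ appears infinitely often, so

$$(b,a_{-i})\in R\quad\text{for some } b\in\mathrm{BR}_i(a_{-i}).\tag{7}$$

Let $\beta_i(a_{-i})$ be an action $b$ as in (7) whenever one exists, and any best response otherwise. Then no $\beta$-path leaves $R$. By weak acyclicity, $R$ contains a pure NE $a^*$.

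By Lemma 2, play pauses after some $t\ge\bar t$ with $a(t)=a^*$, so $a(t)=\dots=a(t+T)=a^*$. If $a(t)=\dots=a(s)=a^*$ with $s\ge t+T$, then Lemma 1 and Assumption 4 show that every agent $i$ revising in round $s+1$ picks $a_i^*$. By induction, $a(s)=a^*$ for all $s\ge t$. ■

## IV. Examples

This section examines the scope of Theorem 1. Nothing in it is needed for the proof.

### A. Potential Games and Channel Interference

Every finite potential game satisfies Definition 2, with or without ties. At a profile that is not an NE, some agent $i$ gains by switching to $\beta_i(a_{-i})$. Each such switch raises the potential, so finitely many of them lead to an NE.

In the channel interference game of [5], $\bar u_i(a)=-\sum_{j\ne i}\theta_{ij}\mathbf 1\{a_i=a_j\}$ with $\theta_{ij}=\theta_{ji}>0$. This game has potential $-\sum_{i<j}\theta_{ij}\mathbf 1\{a_i=a_j\}$. Suppose $N=K$, as in [5]. If two agents share a channel, another channel is free, and moving there is profitable. Hence the pure equilibria are the one-to-one assignments, and they are strict. The game therefore satisfies Definition 2 and Assumption 4.

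### B. A Game with a Tie Away from Equilibrium

One could read the definition in [5] as asking only for *some* best-response path from each profile, with ties broken favorably. Under that reading the convergence statement is false, even when the state is known. Consider the two-agent game

| | $\mathbf e_1$ | $\mathbf e_2$ | $\mathbf e_3$ |
|---|---|---|---|
| $\mathbf e_1$ | $1,\ 0$ | $0,\ 1$ | $0,\ -2$ |
| $\mathbf e_2$ | $0,\ 1$ | $1,\ 0$ | $0,\ -2$ |
| $\mathbf e_3$ | $1,\ 0$ | $-2,\ 0$ | $1,\ 1$ |

Write $kl$ for the profile $(\mathbf e_k,\mathbf e_l)$. The only pure NE is $33$, and it is strict. Every profile reaches it by strictly improving best responses: we have $11\to12\to22\to21\to31\to33$, and $13$, $23$, $32$ need one step each. The step $21\to31$ uses the row agent's tie between $\mathbf e_1$ and $\mathbf e_3$.

Start DFP-V at $11$ with all frequencies and estimates uniform. They then lie in

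$$C=\{x\in\Delta(\mathcal A):0<x_3\le x_2\}.$$

Against $x\in C$, the utility of $\mathbf e_3$ minus that of $\mathbf e_1$ is $x_3-2x_2<0$ for the row agent and $x_3-2x_1-3x_2<0$ for the column agent. So neither agent picks $\mathbf e_3$. The update (2) with $\mathbf e_1$ or $\mathbf e_2$ preserves $C$, and estimates are copies of frequencies. By induction, $\mathbf e_3$ is never played. The NE is never reached, whatever the parameters and the tie-breaking rule in (1). The sensitivity of classical fictitious play to ties is known from [9].

**Remark 1** The permissive reading can be recovered by giving (1) a tolerance, a device used in [10]. Let a revising agent choose uniformly among the actions whose estimated utility is within $\gamma/2$ of the maximum, and halve $\delta$. The error in (6) is then below $\gamma/4$, so the eligible actions in Lemma 1 are exactly $\mathrm{BR}_i(a_{-i})$. For each action $b$, add to $E_i(t)$ the requirement that agent $i$ picks $b$ if it is eligible. Lemma 2 holds for these events with $p/K$ in place of $p$, so (7) holds for *every* best response $b$. No best-response path leaves $R$, and the proof ends as before.

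**Remark 2** Step 7 of the pseudocode in [5], read literally, transmits only when *both* quantities in (3) reach their thresholds. This differs from condition (8) of [5], which its analysis uses and which we follow. The literal version need not converge. Let two agents with two actions earn $1$ for matching and $0$ otherwise, and let attempts succeed with probability $1/2$. Take $a(0)=(\mathbf e_1,\mathbf e_2)$, $f_1(0)=f^2_1(0)=\mathbf e_2$, and $f_2(0)=f^1_2(0)=\mathbf e_1$. Neither agent moves until a message arrives. With positive probability, all attempts fail until $\|f_j(t)-a_j(t)\|=\sqrt2(1-\rho)^t$ falls below $\eta_1$. The agents are then silent and mismatched forever.

## V. Conclusion

We gave a short proof that DFP-V almost surely settles at a pure NE under Assumptions 1–5 and the threshold bound (4), in games that are weakly acyclic for every best-response selection. One deterministic lemma about pauses supplies both progress and absorption. One recurrence lemma, applied to the profiles played infinitely often, replaces the construction of a path to equilibrium. The proof needs no convergence rate for the beliefs and no restriction on the novelty threshold $\eta_1$.
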